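# The Cost of Refuting a Causal Story in a Random World

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much harder is it to refute a false causal story than to sell it? We study this question in the disclosure model of Burkovskaya and Starkov, where a story must be a directed acyclic graph that reproduces exactly the conditional independencies among the disclosed variables. The world is a random graph on $n$ ordered variables with link probability $n^{-1+o(1)}$. The alleged cause has about $\alpha\log n$ parents, and the alleged effect, which comes later, has about $\beta\log n$. When $1-\alpha<\beta<1+\alpha$, the following hold with high probability. The two variables are correlated, but neither affects the other. Three variables establish the false link if $\alpha<2$, while $\Theta(\log n)$ are needed if $\alpha>2$. Removing the link takes $O(\log n)$ variables if $\alpha<1/2$. If $\alpha>1/2$ it takes at least $n^{\delta}$, for some $\delta(\alpha)>0$, although $O(\log n)$ variables already explain the correlation away.

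**JEL-codes:** D83

**Keywords:** causal persuasion, spurious correlation, random directed acyclic graphs, thresholds

## 1 Introduction

An advertisement claims that a supplement improves sleep. A skeptic answers that income drives both. But income is tied to the other variables on the table in ways that need explaining too, and each explanation brings in further variables. The advertisement fits on a poster. How long must the answer be?

Burkovskaya and Starkov (2026), henceforth BS, provide a framework for this question. A sender chooses which variables to disclose and offers a causal model that fits them. BS show that one well-chosen extra variable can establish a link, whereas removing a link requires a set of variables that d-separates its endpoints. They conclude that the first task is often much easier than the second.

This leaves open both how often and how much easier. The separator bound is weak in sparse worlds, because a variable is separated from its other nondescendants by its parents. If every variable has few parents, that bound allows every correction to be short.

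We show that corrections can be far longer than the separator. A model that contains the separator must also fit the data on the separator. This can force the sender to separate other pairs of variables, and then others again. In a world where no variable has more than five parents, the process can consume all variables but one (Proposition 1).

Our main result is that such cascades arise without design. Consider the standard random causal graph with link probability $n^{-1+o(1)}$. Let $x$ precede $y$, with about $\alpha\log n$ and $\beta\log n$ parents respectively. For $1-\alpha<\beta<1+\alpha$ their correlation is spurious, and the required numbers of variables are as follows with high probability (Theorems 1 and 2).

| | Establish that $x$ causes $y$ | d-separate $x$ and $y$ | Establish that neither causes the other |
|---|---|---|---|
| $\alpha<1/2$ | $3$ | $O(\log n)$ | $O(\log n)$ |
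| $1/2<\alpha<2$ | $3$ | $O(\log n)$ | at least $n^{\delta(\alpha)}$ |
| $\alpha>2$ | $\Theta(\log n)$ | $O(\log n)$ | at least $n^{\delta(\alpha)}$ |

Above the threshold $1/2$, the cost of the truth is exponential in the separator bound. Above the threshold $2$, persuasion with a bounded number of variables fails. Between the two, a three-variable lie survives in every consistent enlargement with fewer than $n^\delta$ variables (Corollary 1). The exponent $\delta$ that we obtain is small, and we do not determine the best one.

Section 2 reviews the literature, and Section 3 gives an example. Section 4 sets up the model. Sections 5 and 6 contain the results, and Section 7 applies them to competing senders. Section 8 discusses the assumptions. The longer proofs are in Appendix A.

## 2 Related Literature

**Causal persuasion.** Spiegler (2016) introduced subjective causal graphs into economics, and Schwartzstein and Sunderam (2021) study persuasion by models; see Ambuehl et al. (2026) for a survey. We take our setting from BS. Their example of costly dissuasion gives $x$ and $y$ many common parents, so its cost is the size of the separator. Their Section 7.2 observes that two competing obvious causes can leave no consistent model. Part 2 of our Lemma 1 restates that observation. Our contribution is to show that the conflict reproduces itself, whichever variables the sender picks.

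**Separators and marginals.** Minimal d-separators can be found efficiently (Tian et al., 1998). It is well known that a marginal of a causal graph need not be representable by a causal graph (Verma and Pearl, 1990; Richardson and Spirtes, 2002). Textor et al. (2015) study the obstructions that arise from pairwise independencies. Heng et al. (2026) compute the smallest superset of given variables whose marginal is represented by the *induced* subgraph. Our sender may draw any graph, including false links, so our lower bound must exclude a larger class of proposals.

**Random causal graphs.** Our random world is the graph of Barak and Erdős (1984). Its ancestor sets are studied by Simon et al. (1993) and Pittel and Tungol (2001), and the birth chain in Lemma 3 is the standard tool of that literature. The closest lower bound we know is due to Feigenbaum et al. (2023), who show that in dense graphs of this kind a d-separator must have size of order at least $p^2y$. That quantity tends to zero at our densities, and it does not involve consistency.

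## 3 Illustrative example

Let $u_0=x$ and $u_0'=y$. For $i=1,\dots,k$, add four variables $u_i,u_i',g_i,g_i'$. Each of the four is a parent of both $u_{i-1}$ and $u'_{i-1}$. In addition, $g_i\to u_i$ and $g_i'\to u_i'$. One last variable $z$ has the single link $z\to y$.

Neither of $x,y$ affects the other. A dishonest sender discloses $z$. The only model that fits the data on these three variables is $x\to y\leftarrow z$, so the receiver concludes that $x$ causes $y$.

An honest sender wants to remove this link. She must disclose the common parents $u_1,u_1',g_1,g_1'$, and given these, $x$ and $y$ are independent. However, the receiver now sees that $g_1$ is correlated with $u_1$ and not with $u_1'$. This excludes a link $u_1\to u_1'$. In the same way, $g_1'$ excludes a link $u_1'\to u_1$.

The honest sender must therefore explain the correlation of $u_1$ and $u_1'$ without a link. This is her original problem, one generation earlier. She cannot stop before generation $k$.

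## 4 Model

### 4.1 Setup

**The world.** The true model $M_t$ is a directed acyclic graph (DAG) on $\{1,\dots,n\}$. The data are Markov and faithful to it: two variables are independent given a set $S$ exactly when $S$ d-separates them.

In the true model, $\mathrm{Pa}(v)$ is the set of parents of $v$, and $\mathrm{An}(v)$ is its set of ancestors. A variable counts as its own ancestor and descendant. For a set $S$, $\mathrm{An}(S)$ is the union of its members' ancestor sets. We write $u\Rightarrow v$ for a directed path. Variables $u,v$ are *correlated*, written $u\sim v$, if $\mathrm{An}(u)\cap\mathrm{An}(v)\neq\emptyset$. Otherwise they are independent, and we write $u\perp v$.

**Disclosure.** The sender discloses a set $\Omega\supseteq\{x,y\}$, and all other variables are *hidden*. A DAG $M$ on $\Omega$ is *consistent* if, for all distinct $u,v\in\Omega$ and $S\subseteq\Omega\setminus\{u,v\}$, the set $S$ d-separates $u,v$ in $M$ exactly when it does so in $M_t$. As in BS, every proposal must be consistent. A *sophisticated* receiver accepts a claim only if it holds in every consistent model on $\Omega$.

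**Definition 1 (Costs).** Among the sets $\Omega$ that admit a consistent model:

- $\mathrm{Per}$ is the least size of one whose consistent models all have $x\Rightarrow y$;
- $\mathrm{Dis}$ is the least size of one whose consistent models all have neither $x\Rightarrow y$ nor $y\Rightarrow x$.

A minimum over no sets is infinite.

### 4.2 Consistency

Our lower bounds on dissuasion play two tests against each other.

**Lemma 1.** *Let $M$ be a consistent model on $\Omega$, and let $u,u'\in\Omega$ be distinct.*

1. *Suppose that $M_t$, with directions ignored, has a path between $u$ and $u'$ that lies in $\mathrm{An}(\{u,u'\})$ and has only hidden interior variables. Then $u,u'$ are adjacent in $M$.*
2. *Suppose that $g,g'\in\Omega$ satisfy $g\sim u$, $g\perp u'$, $g'\sim u'$ and $g'\perp u$. Then $u,u'$ are not adjacent in $M$.*

*Proof.* In part 1, no subset of $\Omega$ d-separates $u,u'$, by fact (F2) in Appendix A.1. Fact (F3) then makes them adjacent.

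For part 2, consistency implies that two disclosed variables have a common ancestor in $M$ exactly when they are correlated. If $M$ had $u\to u'$, then $g\sim u$ would give $g\sim u'$. The other direction is symmetric. ∎

### 4.3 Random worlds

In a *random world*, each link $i\to j$ with $i<j$ is present independently with probability $p=n^{-1+o(1)}$. Logarithms are natural. The *date* of a variable $v$ is
$$t(v)=\frac{pv}{\log n},$$
so $v$ has about $t(v)\log n$ parents on average.

The variables of interest $x<y$ are chosen before the links are drawn, with
$$t(x)\to\alpha\in(0,\infty],\qquad t(y)\to\beta\in[\alpha,\infty].$$
"With high probability" (whp) means with probability tending to one as $n\to\infty$.

By Lemmas 2 and 4 below, whp $x\perp y$ if $\alpha+\beta<1$, and $x\sim y$ if $\alpha+\beta>1$. If $\beta<1+\alpha$, then whp $x$ is not an ancestor of $y$. We call $1-\alpha<\beta<1+\alpha$ the *spurious range*. Both parameters are finite there.

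## 5 Persuasion in random worlds

An *obvious cause* is an ancestor $z$ of $y$ with $z\perp x$. BS show that if $x\sim y$ and $y\notin\mathrm{An}(x)$, then disclosing $\{x,y,z\}$ compels the link $x\to y$ (their Proposition 2). Our first result locates the density at which this method stops working. Beyond that density, every other disclosure of bounded size fails as well.

**Theorem 1.** *In a random world with $\alpha+\beta>1$, the following hold whp.*

1. *If $\alpha<2$, an obvious cause exists and $\mathrm{Per}=3$.*
2. *If $\alpha\ge2$, then $\mathrm{Per}\le(1+o(1))\,px$.*
3. *If $\alpha>2$, then $\mathrm{Per}\ge c\,px$ for some $c=c(\alpha)>0$. If $\alpha=\infty$, any fixed $c<1$ will do.*

*Proof.* See Appendix A.3. ∎

Thus $\mathrm{Per}=\Theta(\log n)$ for finite $\alpha>2$. For $\alpha=\infty$, the cost is asymptotically the number of parents of $x$. The theorem makes no distinction between true and false claims.

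## 6 Dissuasion

We begin with the worst case.

**Proposition 1.** *For every $n=4k+3$ with $k\ge1$, there is a world on $n$ variables with the following properties. No variable has more than five parents, neither of $x,y$ affects the other, $\mathrm{Per}=3$, and four variables d-separate $x$ and $y$. Every consistent model in which $x,y$ are nonadjacent has at least $n-1$ variables.*

*Proof.* Take the world of Section 3. Variable $z$ is an obvious cause, and $\mathrm{Pa}(x)$ is the separator. Suppose $u_{i-1},u'_{i-1}$ are disclosed and nonadjacent. By part 1 of Lemma 1, their four common parents are disclosed. By part 2, $u_i,u_i'$ are nonadjacent. Induction completes the proof. ∎

In this example every step is forced. In a random world, correlations travel along long paths, and the sender chooses where to cut each one. She may also hide the variables that would expose a conflict. The main theorem shows that, above a sharp threshold, this freedom does not stop the cascade.

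**Theorem 2.** *Consider a random world.*

1. *If $\alpha<1/2$ and $(\alpha,\beta)$ is in the spurious range, then whp $\mathrm{Dis}\le(\alpha+o(1))\log n$.*
2. *If $\alpha>1/2$, there is $\delta=\delta(\alpha)>0$ such that whp every consistent model that contains $x,y$ and leaves them nonadjacent has at least $n^\delta$ variables. In particular, $\mathrm{Dis}\ge n^\delta$.*

*Proof.* See Appendices A.4 and A.5. ∎

Part 2 concerns every consistent model. It therefore also applies to a naive receiver, who asks only for consistency, and it does not depend on the receiver's previous model.

Throughout the spurious range, whp the $(\alpha+o(1))\log n$ parents of $x$ d-separate $x$ from $y$. Dissuasion is also feasible there. The subgraph induced on $\mathrm{An}(\{x,y\})$ is consistent and has $x,y$ as sinks. Whp each of them has at least two parents, no two of which are adjacent, since $(np)^2p\to0$. By (F4), they are then sinks in every consistent model on this set.

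To see where $1/2$ comes from, recall that two variables tend to be correlated when their dates sum to more than one. If $\alpha<1/2$, the parents of $x$ are independent and need no explanation. If $\alpha>1/2$, parents with dates near some $t\in(1/2,\min(\alpha,1))$ are correlated with each other. Parents with dates near $1-t$ are correlated with some of them and not with others, so they play the part of $g_i,g_i'$ in the example. The proof shows that resolving each conflict creates two more, for a number of generations proportional to $\log n$.

## 7 Application: the first mover

BS point out that the first sender can raise an opponent's costs. In their example, the cost of a reply rises from one variable to two. In random worlds, a false first claim can be far better protected.

**Corollary 1.** *In a random world with $1/2<\alpha<2$ and $\beta<1+\alpha$, whp $x$ does not affect $y$, and there is a variable $z$ such that:*

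1. *disclosing $\{x,y,z\}$ persuades a sophisticated receiver that $x\to y$;*
2. *every consistent model that contains $x,y,z$ and has fewer than $n^{\delta(\alpha)}$ variables contains the link $x\to y$.*

*Proof.* Take the obvious cause $z$ from Theorem 1. By Theorem 2, $x$ and $y$ are adjacent in every such model. The link $y\to x$ is impossible, because $z\sim y$ and $z\perp x$. ∎

For $p=2\log n/n$, dates range over $[0,2]$. Asymptotically half of all pairs of variables then have dates in the region covered by the corollary.

## 8 Discussion

**The sender must offer a model.** Part 2 of Theorem 2 rests on the requirement of BS that a proposal be a consistent DAG. It does not bound the cost of making the data inconsistent with every DAG and offering no replacement. Nor does it apply to a receiver who admits hidden variables, since a separator alone shows such a receiver that there is no direct link.

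**The size of the exponent.** We have not optimized $\delta$. The order of $\mathrm{Dis}$ between $n^\delta$ and $n$ remains open. So does the exact behavior at $\alpha=1/2$ and $\alpha=2$.

**Other random worlds.** The proof uses the fact that a variable has parents of all earlier dates. We make no claim about layered worlds, in which all parents belong to one generation.

## 9 Conclusion

The asymmetry found by BS can be exponentially larger than their separator bound indicates. In sparse random worlds there is a range of densities in which a false link costs three variables and its removal costs a power of $n$. Explaining away the disputed correlation accounts for only logarithmically many of these variables. The rest are needed to make that explanation consistent.

## Appendix A. Proofs

### A.1 Terminology and standard facts

The link $u\to v$ has *tail* $u$ and *head* $v$. A *trek* between $u$ and $v$ is a path $u\Leftarrow s\Rightarrow v$, where the *summit* $s$ may be an endpoint. Its part $s\Rightarrow v$ is the *$v$-branch*. Distinct variables are correlated exactly when a trek joins them.

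We use four facts about DAGs (Lauritzen et al., 1990; Verma and Pearl, 1990; BS, Appendix A.1).

- **(F1)** Variables $u,v$ are d-connected given $S$ exactly when some walk between them has all its collider occurrences in $S$ and all its other interior occurrences outside $S$. Such a walk is *active*.
- **(F2)** If a path between $u,v$, with directions ignored, lies in $\mathrm{An}(\{u,v\}\cup S)$ and avoids $S$, then $u,v$ are d-connected given $S$. This follows from the moralization criterion.
- **(F3)** Two variables are nonadjacent exactly when some set d-separates them. The parents of $u$ d-separate it from each of its other nondescendants.
- **(F4)** Two DAGs have the same d-separations exactly when they have the same adjacencies and the same unshielded colliders.

We also use two results on random graphs. An increasing event and a decreasing event are nonpositively correlated (Harris, 1960). For any edge probability, the vertex connectivity of a binomial random graph whp equals its minimum degree (Bollobás and Thomason, 1985).

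Put $q=1-p$ and $L=\lceil1/p\rceil$, so that $e^{pv}=n^{t(v)}$ and $L=n^{1+o(1)}$. The *blocks* are $B_j=\{(j-1)L+1,\dots,jL\}$. A link is *fresh* if it is independent of everything conditioned on so far. Throughout, $n$ is large.

### A.2 Estimates for random worlds

**Lemma 2 (Path counts).** *For $u<v$, the expected number of directed paths from $u$ to $v$ is at most $pe^{p(v-u)}$.*

*For distinct $u,v$ and a possibly empty interval $J$ preceding both, the expected number of treks between them whose $v$-branch avoids $J$ is at most $2pe^{p(u+v-|J|)}$.*

*Proof.* The first expectation equals $p(1+p)^{v-u-1}$.

For the second, sum over summits $s$. A summit before $J$ contributes at most $p^2e^{p(u+v-2s-|J|)}$. A summit after $J$ has $s>|J|$, and it contributes at most $p^2e^{p(u+v-2s)}$ if $s<\min(u,v)$. Since $\sum_{s>i}e^{-2ps}\le e^{-2pi}/(2p)$, each of these two classes contributes at most $\frac p2e^{p(u+v-|J|)}$. The summit $\min(u,v)$ contributes at most $pe^{p|u-v|}\le pe^{p(u+v-|J|)}$. ∎

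**Lemma 3 (Growth).** *Let $I$ be a set of variables preceding $v$. Let $R$ count the members of $I$ that have a directed path to $v$ inside $I\cup\{v\}$. For every integer $k\ge1$,*
$$\Pr(R<k)\le kq^{|I|-k},\qquad \Pr(R\ge k)\le(1-q^{|I|})^k.$$
*Moreover, whp the following holds for all $v$ of date at most $1$: the set $\mathrm{An}(v)$, and the set of descendants in $[1,v]$ of any one variable, have size at most $2n^{t(v)}\log^2n$.*

*Proof.* Scan $I$ from right to left. After $i-1$ successes, the next variable succeeds with probability $1-q^i$. The waiting time for success number $i$ is thus distributed as $\lceil\xi_i\rceil$, where the $\xi_i$ are independent and $\Pr(\xi_i>s)=q^{is}$.

By the usual representation of exponential order statistics, $\xi_1+\dots+\xi_k$ is distributed as the maximum of $k$ independent copies of $\xi_1$. Rounding up adds between $0$ and $k$. This gives both inequalities.

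Descendants follow the same chain, scanned from left to right. The last statement follows from the second inequality and a union bound over at most $n^2+n$ sets. ∎

**Lemma 4 (Correlation).** *Fix $\sigma,\sigma'>0$ with $\sigma+\sigma'>1$. There is $c>0$ such that the following holds for all distinct $u,v$ with $t(u)>\sigma$ and $t(v)>\sigma'$. With probability at least $1-n^{-c}$, some variable has directed paths to both $u$ and $v$ that use only links with tails of date at most $\max(\sigma,\sigma')$.*

*Proof.* Choose positive $\kappa<\min(\sigma,1)$ and $\kappa'<\min(\sigma',1)$ with $\kappa+\kappa'>1$. Apply Lemma 3 to $u$, with $I$ the set of variables after $B_1$ of date at most $\sigma$. Do the same for $v$ and $\sigma'$. Except with probability $O(n^{\kappa-\sigma}+n^{\kappa'-\sigma'})$, this finds sets of ancestors of sizes at least $n^\kappa$ and $n^{\kappa'}$.

If the two sets meet, we are done. Otherwise each member of $B_1$ independently has a child in both, with probability at least $n^{\kappa+\kappa'-2+o(1)}$. The probability that none does is at most $\exp(-n^{\kappa+\kappa'-1+o(1)})$. ∎

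### A.3 Proof of Theorem 1

**Lemma 5 (Candidates).** *Fix $0<\zeta<\eta<\min(\alpha,1)$. Let $B$ be the interval of $L$ variables ending at $x-\lceil\eta\log n/p\rceil$. Call $v\in B$ a candidate if $v\in\mathrm{An}(y)\setminus\mathrm{An}(x)$ and $v$ has no parent in $B$. Whp there are at least $n^{\eta-\zeta}$ candidates. Their set is determined by the links with tails in or after $B$.*

*Proof.* The last sentence is immediate. Let $I$ be the interval strictly between $B$ and $x$, and let $T=\mathrm{An}(x)\cap(I\cup\{x\})$. Since $\mathbb E|T|\le(1+p)^{|I|}\le n^\eta$, whp $|T|=o(L)$.

Conditioning on $T$ involves only links with heads in $T$. By Lemma 3, whp the set $D$ of members of $I\setminus T$ that reach $y$ through $I\setminus T$ has size at least $n^{\eta-\zeta/2}$.

By Chebyshev's inequality, whp at least $L/4$ members of $B$ have no neighbor in $B$. Each of them independently has a child in $D$ and none in $T$, with probability
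$$(1-q^{|D|})q^{|T|}\ge\tfrac12pn^{\eta-\zeta/2}.$$
Every such variable is a candidate. Chernoff's bound finishes the proof. ∎

*Proof of part 1.* Choose $\alpha/2<\eta<\min(\alpha,1)$ and $0<\zeta<2\eta-\alpha$. Each candidate independently has no parent before $B$, with probability $n^{\eta-\alpha+o(1)}$. So whp some candidate $z$ has no parents at all. Since $z\notin\mathrm{An}(x)$, it is an obvious cause.

Whp $x\sim y$, so Proposition 2 of BS gives $\mathrm{Per}\le3$. Two variables do not suffice, because both orientations of a single link are consistent. ∎

*Proof of part 2.* Take $\eta=0.9$ and $\zeta=0.1$. Each candidate independently has no parent of date at most $0.7$, with probability $n^{-0.7+o(1)}$. Whp such a candidate exists. Let $v$ be the first one. Its remaining possible incoming links are fresh, so whp $|\mathrm{Pa}(v)|\le(1+o(1))px=n^{o(1)}$.

Disclose $\Omega=\mathrm{Pa}(v)\cup\{v,x,y\}$. The links with tails of date at most $0.6$ and heads outside $B$ are still fresh. By Lemma 4 with $\sigma=\sigma'=0.6$, whp every two members of $\Omega\setminus\{v\}$ are joined by a trek with a hidden summit and hidden interior. A directed path $v\Rightarrow y$ also has a hidden interior, since $v\notin\mathrm{An}(x)$. Finally, $v$ is linked to each of its parents. Hence no subset of $\Omega$ d-separates any pair other than $\{v,x\}$.

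That pair is d-separated by $S\subseteq\Omega\setminus\{v,x\}$ exactly when $S=\mathrm{Pa}(v)$. This set works by (F3). If $S$ omits some $u\in\mathrm{Pa}(v)$, then a walk $v\leftarrow u\Leftarrow s\Rightarrow x$ is active. If $y\in S$, then a walk $v\Rightarrow y\Leftarrow s\Rightarrow x$ is active.

Now order $\Omega$ as $\mathrm{Pa}(v),v,x,y$, and draw all forward links except $v\to x$. This DAG has exactly the d-separations just found, so it is consistent. It has the unshielded collider $x\to y\leftarrow v$, which every consistent model shares by (F4). ∎

*Proof of part 3.* Fix $\xi>0$ with $\alpha>2+\xi$, and put $i=x-\lceil(1+\xi)\log n/p\rceil$. Let $T=\mathrm{An}(x)\cap(i,x]$. By Lemma 3, $|T|\ge(\xi/2)\log n/p$ except with probability $n^{-\xi/2+o(1)}$. Condition on such a $T$.

Let $C\subseteq\mathrm{An}(x)$ be the set of variables in $[1,i]$ with a child in $T$. Each variable of $[1,i]$ belongs to $C$ independently, with probability at least $1-n^{-\xi/2}$.

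For any variable $v$, the events "$u\in C$ and $u$ is adjacent to $v$" are independent over $u\in[1,i]\setminus\{v\}$. Each has probability $(1-o(1))p$. So the number of neighbors of $v$ in $C$ is binomial, with mean $\mu=(1-o(1))pi$, and $\mu/\log n\to\alpha-1-\xi>1$.

By Chernoff's bound, this number is at most $c'\mu$ with probability at most $e^{-\mu(1-c'+c'\log c')}$. That is $o(1/n)$ for small $c'>0$, and for every $c'<1$ if $\alpha=\infty$. Hence whp every variable has at least $d=c\,px$ neighbors in $C$, for a constant $c$ as in the theorem. The links inside $C$ are independent of $C$. By the theorem of Bollobás and Thomason, whp $C$ stays connected when fewer than $d$ variables are removed.

Let $M$ be a consistent model on a set $\Omega$ with $|\Omega|<d$. Take distinct $u,v\in\Omega$ and $S\subseteq\Omega\setminus\{u,v\}$ with $x\in\{u,v\}\cup S$. Some path joins $u,v$ through $C\setminus S$, so they are d-connected given $S$, by (F2). Thus $x$ is adjacent in $M$ to every other variable and belongs to no separating set. Every nonadjacent pair in $M$ therefore forms a collider at $x$.

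Reverse all links leaving $x$. The result is acyclic, because $x$ is now a sink. It has the same unshielded colliders, because $x$ is an endpoint of no unshielded triple. By (F4) it is consistent, and it has no path $x\Rightarrow y$. Hence $\mathrm{Per}\ge d$. ∎

### A.4 Proof of Theorem 2, part 1

Whp $x$ has $(\alpha+o(1))\log n$ parents. By Lemma 2, whp they have disjoint ancestor sets, and $x\notin\mathrm{An}(y)$.

Let $P$ be the set of parents of $x$ that are correlated with $y$. Choose positive $\sigma<\alpha$ and $\sigma'<\beta$ with $\sigma+\sigma'>1$. Whp $x$ has two parents of date above $\sigma$. Lemma 4, applied to the world with $x$ deleted, shows that whp both are in $P$.

On $\Omega=\mathrm{Pa}(x)\cup\{x,y\}$, let $M$ have the links $u\to x$ for $u\in\mathrm{Pa}(x)$ and $u\to y$ for $u\in P$.

The data factorize according to $M$. Indeed, the parents of $x$ are mutually independent, $P\cup\{y\}$ is independent of $\mathrm{Pa}(x)\setminus P$, and $x$ is independent of $y$ given $\mathrm{Pa}(x)$. So every d-separation of $M$ holds in $M_t$.

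Conversely, take a path that is d-connecting in $M$ given $S$. Its colliders are sinks, so they lie in $S$. Replace each link $u\to y$ on it by a true trek. This trek has an arrowhead at $y$. Its interior is hidden, because the other parents of $x$ are independent of $u$, and $x\notin\mathrm{An}(\{u,y\})$. If $u$ is interior to the original path, its other link is $u\to x$, so it remains a noncollider. The resulting walk is active in $M_t$.

Thus $M$ is consistent. Since $|P|\ge2$, each of its links belongs to an unshielded collider, so it is the only consistent model on $\Omega$. Both $x$ and $y$ are sinks in it. ∎

### A.5 Proof of Theorem 2, part 2

The proof has three steps.

1. Section A.5.1 finds a deep tree of potential conflicts above each of $x$ and $y$.
2. Section A.5.2 shows that the variables in this tree are in general position.
3. Section A.5.3 argues deterministically that every disclosure must pay for a binary subtree. No union bound over disclosures is needed.

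Fix $0<\varepsilon\le1/50$ with $\frac12+6\varepsilon<\alpha$. Let $c\in(0,\varepsilon]$ be valid in Lemma 4 for both pairs
$$\left(\tfrac12+\tfrac\varepsilon2,\ \tfrac12+\tfrac\varepsilon2\right)\quad\text{and}\quad\left(\tfrac12-4\varepsilon,\ \tfrac12+5\varepsilon\right).$$
Put $\gamma=c/10$ and $m=\lfloor\log(1/p)\rfloor$. Let $\mathcal J$ be the set of integers in $[(\frac12-\varepsilon-\gamma)m,(\frac12-\varepsilon)m]$.

We use four intervals. They appear in the following order, and all precede $x$.

| Interval | Definition | Dates, up to $o(1)$ |
|---|---|---|
| $J$ | all variables with the dates shown | $(\frac12-4\varepsilon,\frac12-3\varepsilon]$ |
| $W$ | $\bigcup_{j\in\mathcal J}B_j$ | $[\frac12-\varepsilon-\gamma,\frac12-\varepsilon]$ |
| $Z$ | $\bigcup_{j\in\mathcal J}B_{m-j}$ | $[\frac12+\varepsilon,\frac12+\varepsilon+\gamma]$ |
| $B_*$ | the first $L$ variables of date above $\frac12+5\varepsilon$ | $\frac12+5\varepsilon$ |

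Note that $e^{-1}<pe^m\le1$, and that $q^{-jL}=(1+o(1))e^j$ uniformly for $j\le m$.

#### A.5.1 A tree of conflicts

Fix $r\in\{x,y\}$.

**Definition 2 (Opposed pairs and rank).** Variables $u,u'\in Z$ are *opposed* if some $a,a'\in\mathrm{Pa}(r)\cap W$ satisfy
$$a\sim u,\qquad a\perp u',\qquad a'\sim u',\qquad a'\perp u.$$
Every member of $Z\cup\{r\}$ has *rank at least $0$*. It has *rank at least $\rho+1$* if it has four distinct parents in $Z$, each of rank at least $\rho$, that form two opposed pairs.

**Lemma 6.** *There is $\delta_0=\delta_0(\gamma)>0$ such that whp $r$ has rank at least $\lceil\delta_0\log n\rceil$.*

*Proof.* For $S\subseteq W$, define the weight $\omega(S)=\sum_{v\in\mathrm{An}(S)}q^{v-1}$.

*Step 1: pairs of parents with comparable weights.* For $j\in\mathcal J$ and $a\in B_j$, we claim that
$$\Pr\bigl(e^j/600\le\omega(a)\le16e^j\bigr)\ge1/2.\tag{1}$$
We have $\mathbb E\,\omega(a)\le(1+p)^{a-1}\le2e^j$, so the upper bound fails with probability at most $1/8$.

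For the lower bound, apply Lemma 3 with $I=B_2\cup\dots\cup B_{j-1}$ and $k=\lceil e^j/100\rceil$. It gives $k$ ancestors of $a$ in $I$, except with probability at most $e^2/100+o(1)<1/8$. Whp at least $k/2$ members of $B_1$ have a child among these ancestors. Each of them adds at least $1/3$ to $\omega(a)$. This proves (1).

Independently for each $j\in\mathcal J$, the variable $r$ has at least two parents in $B_j$ with probability $1-2/e+o(1)>1/4$. When it does, call the first two, $a_j$ and $a_j'$, *witnesses*. Condition on $\mathrm{Pa}(r)\cap W$.

By Lemma 2, two witnesses are correlated with probability at most $n^{-2\varepsilon+o(1)}$. So whp the ancestor sets of the $O(\log n)$ witnesses are disjoint. In that case $\omega$ is additive on sets of witnesses.

The event $\mathrm{An}(a)=T$ depends only on links with heads in $T$. Hence the joint law of the witnesses' ancestor sets agrees with the product of their marginal laws on all disjoint configurations. The two laws are therefore within $o(1)$ in total variation.

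Let $\mathcal J_1$ be the set of indices whose two witnesses exist and satisfy the bounds in (1). Under the product law, each index qualifies independently with probability at least $1/16$. So whp $|\mathcal J_1|\ge|\mathcal J|/20$.

*Step 2: many opposed pairs.* Fix a nonempty set $S$ of witnesses and condition on $T=\mathrm{An}(S)$. Links with heads outside $T$ are fresh. Let $X_i$ count the variables in $[1,i]$ that are correlated with some member of $S$. A variable is counted exactly when it lies in $T$ or has a counted parent. Put
$$Y_i=q^i\,(q^{-X_i}-1).$$

If $i$ is counted, then $Y_i=Y_{i-1}+pq^{i-1}$. If not, then $Y_i=qY_{i-1}$. For $i\notin T$, the first case has conditional probability $1-q^{X_{i-1}}$. The increment then has conditional mean $0$ and conditional variance $p^2q^{i-1}Y_{i-1}$.

It follows that $\mathbb EY_i\le p\,\omega(S)$ for all $i\le\max Z$. For $\max W\le i\le\max Z$, we obtain
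$$\mathbb EY_i=p\,\omega(S),\qquad \operatorname{Var}Y_i\le p^2\omega(S).$$
If $\omega(S)\ge n^{0.4}$, Chebyshev's inequality gives $Y_i=(1\pm n^{-0.1})\,p\,\omega(S)$, except with probability $n^{-0.2}$. There are at most $4^{|\mathcal J|}\le n^{2\gamma}$ sets $S$. So whp this estimate holds for all of them with $\omega(S)\ge n^{0.4}$, at all block boundaries $i$ in the stated range.

For $j\in\mathcal J_1$, let
$$S_j=\{a_\ell,a'_\ell:\ \ell\in\mathcal J_1,\ \ell\le j\}.$$
Every nonempty $S\subseteq S_j$ has $n^{0.4}\le\omega(S)\le51e^j$. Solve for $X_i$ at the two ends of $B_{m-j}$. The number of variables in this block that are correlated with some member of $S$ is then
$$L\Bigl(f\bigl(pe^{m-j}\omega(S)\bigr)+o(1)\Bigr),\qquad f(s)=\log\frac{1+s}{1+s/e}.\tag{2}$$

Let $U_j$ be the set of variables in $B_{m-j}$ that are correlated with $a_j$ and with no other member of $S_j$. Define $U_j'$ likewise with $a_j'$. Every member of $U_j$ is opposed to every member of $U'_j$.

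The size of $U_j$ is the difference between the counts (2) for $S_j$ and for $S_j\setminus\{a_j\}$. The two arguments of $f$ lie in $[0,51]$ and differ by at least $1/(600e)$. Since $f'$ is positive and continuous on this interval, there is an absolute constant $\theta>0$ such that whp
$$|U_j|,\ |U_j'|\ge\theta L\quad\text{for all }j\in\mathcal J_1.\tag{3}$$

*Step 3: ranks grow.* This step adapts the familiar recursion for regular subtrees of a branching process (Pakes and Dekking, 1991).

Condition on $\mathrm{Pa}(r)\cap W$ and on all links with heads at most $\max W$. This fixes $\mathcal J_1=\{j_1>j_2>\cdots\}$. The blocks $B_{m-j_1},B_{m-j_2},\dots$ run from left to right.

Given two disjoint sets of at least $\theta L/2$ variables, a later variable with fresh links from them has a parent in each with probability at least $\pi_0=(1-e^{-\theta/2})^2$. Choose a constant $K$ with $\Pr(\mathrm{Bin}(K,\pi_0)\ge2)\ge3/4$.

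We claim that whp, for every $i$, each of $U_{j_i}$ and $U'_{j_i}$ has at least $\theta L/2$ members of rank at least $\lfloor(i-1)/K\rfloor$. For $i\le K$ this is (3).

For $i>K$, condition on all links with heads before $B_{m-j_i}$. This determines the earlier sets and the ranks of their members. Suppose the claim holds for the earlier indices.

Let $R$ be the set of variables before $B_{m-j_i}$ that are correlated with some member of $S_{j_i}$. Reveal the links from $R$ into this block, and the links inside the block. They determine $U_{j_i}$ and $U'_{j_i}$, because a variable later than $a$ is correlated with $a$ exactly when one of its parents is.

For $\ell<i$, the sets $U_{j_\ell}$ and $U'_{j_\ell}$ are disjoint from $R$, since $S_{j_i}\subseteq S_{j_\ell}\setminus\{a_{j_\ell},a'_{j_\ell}\}$. Their links into the block are therefore still fresh.

Each member of $U_{j_i}\cup U'_{j_i}$ thus has, independently and with probability at least $3/4$, two opposed pairs of parents of rank at least $\lfloor(i-1)/K\rfloor-1$, drawn from the $K$ preceding indices. By Chernoff's bound, the probability that (3) holds at $j_i$ but the claim fails at $i$ is exponentially small in $L$. A union bound over $i$ proves the claim.

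Finally, the links from $Z$ to $r$ are fresh. Each index in the second half of the list independently gives $r$ an opposed pair of parents of the claimed rank, with probability at least $\pi_0$. Whp two indices do so. Since $|\mathcal J_1|\ge(\gamma/20-o(1))\log n$, the lemma follows. ∎

#### A.5.2 General position

Let $N$ be the set of variables in $Z$ that have a directed path to $x$ or $y$ lying in $Z$ except for its last variable. Let $A=(\mathrm{Pa}(x)\cup\mathrm{Pa}(y))\cap W$.

We also need a set $Q$ of $k=\lceil n^\gamma\rceil$ *anchors*. Consider the members of $B_*$ that have a child in $\mathrm{An}(x)$ after $B_*$. By Lemma 3, whp $x$ has at least $n^{\varepsilon/2}$ ancestors after $B_*$, so whp there are at least $k$ such members. Let $Q$ be a uniformly random $k$-subset of them, or of $B_*$ if there are too few.

Then whp $Q\subseteq\mathrm{An}(x)$. By symmetry, $Q$ is a uniform $k$-subset of $B_*$. It is independent of the collection of all links that have their tail before $B_*$ or their head at most $\max B_*$.

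For $v\in N$, let $E(v)$ consist of $v$ and all variables that reach $v$ using only links with tails before $Z$. For $h\in Q$, let $E(h)=\mathrm{An}(h)$. Each of these sets is connected.

**Lemma 7.** *Whp the following hold.*

1. *Every member of $N$ has exactly one child in $N\cup\{x,y\}$.*
2. *$E(u)\cap E(v)\ne\emptyset$ for all $u,v\in N\cup Q$.*
3. *Every variable lies in at most three of the sets $E(v)$ with $v\in N$, and in at most three of the sets $E(h)$ with $h\in Q$.*
4. *Let distinct $u,u'\in Z$ have a common child in $N\cup\{x,y\}$. Let $h\in Q$, and let $a\in A$ satisfy $a\sim u$. Then some trek between $a$ and $u$ has on its $u$-branch a variable $b$ with $b\sim h$ and $b\perp u'$.*

*Proof.* (1) We have $\mathbb E|N|\le2(1+p)^{|Z|}=n^{\gamma+o(1)}$, so whp $|N|\le n^{2\gamma}$. Scan $Z$ from right to left. While at most $n^{2\gamma}$ members of $N$ have been found, the next variable has two children among them and $x,y$ with probability at most $p^2(n^{2\gamma}+2)^2$. The sum over $Z$ is $n^{4\gamma-1+o(1)}$.

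(2) The pair $(N,Q)$ is independent of the links with tails before $Z$. Apply Lemma 4 with $\sigma=\sigma'=\frac12+\frac\varepsilon2$ to each of the $O(n^{4\gamma})$ pairs, and use $4\gamma<c$.

(3) By Lemma 3, whp each variable $s$ has at most $n^{0.6+o(1)}$ descendants up to the end of $B_*$.

If $s$ does not precede $Z$, it lies in at most one set $E(v)$ with $v\in N$. If $s$ precedes $Z$, then $s\in E(v)$ exactly when $v$ has a parent among the descendants of $s$ before $Z$. Given $N$ and the links with heads before $Z$, these events are independent over $v\in N$. Each has probability at most $n^{-0.4+o(1)}$. Four of them occur with probability at most $(n^{2\gamma-0.4+o(1)})^4=o(1/n)$.

Likewise, the uniform set $Q$ contains four descendants of $s$ with probability at most $(k\,n^{0.6+o(1)}/L)^4=o(1/n)$. Take a union bound over $s$.

(4) We first show that whp, for all $a\in A$, $u\in N$ and $h\in Q$, every trek between $a$ and $u$ meets $J$ on its $u$-branch, and the last variable at which it does so is correlated with $h$.

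Fix $a\in W$, $u\in Z$ and $h\in B_*$. Fix a potential trek between $a$ and $u$, a potential link from $a$ to $x$ or $y$, and a potential directed path from $u$ through $Z$ to $x$ or $y$. These three objects use disjoint sets of links.

Suppose the $u$-branch meets $J$, last at $b$. The presence of all these links is an increasing event, and $b\perp h$ is a decreasing event. By Harris's inequality and Lemma 4, the conditional probability of $b\perp h$ is at most $n^{-c}$. All these events are jointly independent of $Q$.

By Lemma 2, the expected number of treks between $a$ and $u$ is at most $n^{\gamma+o(1)}$. The expected number whose $u$-branch avoids $J$ is at most $n^{\gamma-\varepsilon+o(1)}$. So the expected number of violations is at most
$$2p|W|\cdot2(1+p)^{|Z|}\cdot k\cdot n^{\gamma+o(1)}(n^{-\varepsilon}+n^{-c})=n^{3\gamma-c+o(1)}\to0.$$

It remains to arrange $b\perp u'$. For correlated $a\in W$ and $u\in Z$, take the lexicographically first trek between them. Let $b(a,u)$ be the last variable of $J$ on its $u$-branch, if there is one. This choice depends only on links with heads at most $u$.

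Fix $w\in Z\cup\{x,y\}$. Condition on all links whose heads precede $w$ and are at most $\max Z$. Call $(a,u,u')$ *bad* if $u,u'$ are distinct members of $Z$ before $w$ and $b(a,u)\sim u'$. The bad triples are determined by the conditioning.

By Lemma 3, whp each $b\in J$ is correlated with at most
$$n^{1/2-3\varepsilon+o(1)}\cdot n^{1/2+\varepsilon+\gamma+o(1)}\le n^{1-\varepsilon}$$
members of $Z$. We may therefore restrict attention to conditionings with at most $|W||Z|n^{1-\varepsilon}$ bad triples.

For a given triple, consider the events $a\in A$, $u\to w$, $u'\to w$ and $w\in N\cup\{x,y\}$. They are independent of each other and of the conditioning. Summing over $w$, the expected number of bad triples for which all four occur is at most
$$(\mathbb E|N|+2)\cdot2p^3|W||Z|n^{1-\varepsilon}=n^{\gamma-\varepsilon+o(1)}\to0.$$
So whp $b=b(a,u)$ has both required properties. ∎

#### A.5.3 Completing the proof

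Fix a world in which $Q\subseteq\mathrm{An}(x)$, the conclusions of Lemma 7 hold, and the conclusion of Lemma 6 holds for both $r=x$ and $r=y$. Let $M$ be a consistent model on $\Omega$ in which $x,y$ are nonadjacent.

If $3|\Omega|\ge n^\gamma$, we are done. Otherwise, by Lemma 7(3), some anchor $h$ has only hidden ancestors. Ignoring directions, let $H$ be the connected component of $h$ among the hidden members of $\mathrm{An}(\{x,y\})$. It contains $\mathrm{An}(h)$.

By Lemma 1(1), $x$ and $y$ do not both have a neighbor in $H$. Let $r$ be one that has none. Opposed pairs and ranks now refer to this $r$.

Call $w\in N\cup\{r\}$ *open* if there is a directed path, possibly of length zero, from some $v\in N$ to $w$, such that $E(v)$ is hidden and all variables on the path other than $w$ are hidden. Otherwise call $w$ *sealed*.

The variable $r$ is sealed. Indeed, a hidden set $E(v)$ meets $\mathrm{An}(h)$ by Lemma 7(2), so it lies in $H$. A path making $r$ open would then put a parent of $r$ in $H$.

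*Claim. If a sealed variable $w$ has opposed parents $u,u'\in Z$, then $u$ or $u'$ is sealed.*

*Proof of the Claim.* Both parents lie in $N$. Suppose both are open. A hidden open parent would make $w$ open, so both are disclosed.

Let their paths start at $v$ and $v'$. The hidden sets $E(v)$ and $E(v')$ meet, by Lemma 7(2). Hence $u,u'$ are joined inside $\mathrm{An}(\{u,u'\})$ by a path with hidden interior. By Lemma 1(1), they are adjacent in $M$.

Next we find a disclosed $g$ with $g\sim u$ and $g\perp u'$. Take $a\in\mathrm{Pa}(r)\cap W$ with $a\sim u$ and $a\perp u'$. The variable $a$ itself may be hidden. Lemma 7(4) gives a trek
$$a\Leftarrow s\Rightarrow b\Rightarrow u,\qquad b\sim h,\qquad b\perp u'.$$
There are two cases.

- Some $g\in\mathrm{An}(b)$ is disclosed. Then $g\sim u$, because $g$ is an ancestor of $u$. Also $g\perp u'$, because $b\perp u'$.
- The set $\mathrm{An}(b)$ is hidden. It is connected and meets $\mathrm{An}(h)$, so it lies in $H$. In particular, $s\in H$. Since $r$ has no neighbor in $H$ and $a\to r$, the path $s\Rightarrow a$ contains a disclosed variable $g$. Then $g\sim u$ through $s$. Also $g\perp u'$, because $a\perp u'$.

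By symmetry, some disclosed $g'$ has $g'\sim u'$ and $g'\perp u$. By Lemma 1(2), $u,u'$ are not adjacent in $M$, a contradiction. □

By the Claim, a sealed variable of rank at least $\rho+1$ has two sealed parents of rank at least $\rho$. Start from $r$ and iterate $\lceil\delta_0\log n\rceil$ times. By Lemma 7(1), distinct variables of one generation have disjoint sets of parents in $N$. So $N$ contains at least $2^{\delta_0\log n}$ sealed variables.

For each sealed $v\in N$, the set $E(v)$ contains a disclosed variable. By Lemma 7(3), $3|\Omega|\ge n^{\delta_0\log2}$. The theorem follows with any positive $\delta<\min(\gamma,\delta_0\log2)$. ∎
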